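# ON THE COST OF FORBIDDING EXPANSIONS IN PATTERN SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence theory of Dolan, Lewis, and Torczon assumes that the step-length control parameter is eventually nonincreasing. We determine what this assumption costs on badly scaled problems. We consider searches with bounded patterns that poll the coordinate directions before halving the step length and increase it only by powers of two. We fix the dimension $n\ge2$, the bound on the patterns, and a bound $\chi>1$ on the condition number after diagonal scaling, and let the unscaled condition number $\kappa$ grow. If the step length is eventually nonincreasing, the best possible worst-case local cost is $\Theta(\sqrt\kappa)$ iterations per bit of accuracy. If increases are allowed, it is $\Theta((\log\kappa)^{n-1})$, and doubling after every success attains it. Both lower bounds hold on the same quadratics, for almost every starting point, even if the search knows the objective. We also give a quartic with a degenerate minimizer on which the assumption changes the order of convergence.

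**Key words.** pattern search, local convergence analysis, lower bounds, scaling, expansion steps

## 1. Introduction.

Pattern search methods seek a solution of
$$\min_{x\in\mathbb R^n} f(x)$$
by comparing values of $f$ on a lattice whose spacing is set by one parameter $\Delta_k$. Dolan, Lewis, and Torczon [4] proved that near a nondegenerate minimizer the unsuccessful iterates converge R-linearly, provided that the patterns are bounded and $\Delta_k$ is eventually nonincreasing. They did not bound the number of intervening iterations. They conjectured that increases in $\Delta_k$ help the search recover from a poor choice of $\Delta_0$, and suggested permitting them for finitely many iterations.

We show that increases can remain useful however close the search is to the solution, and we determine how useful. Suppose that the Hessian has condition number at most $\chi$ after an unknown diagonal scaling of the variables. Let $\sigma$ be the ratio of the largest scale to the smallest. For fixed $\chi$, the unscaled condition number $\kappa$ is of order $\sigma^2$. For searches with a coordinate core and dyadic step lengths, as defined in Section 2, we prove the following.

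1. If the patterns are bounded and $\Delta_k$ is eventually nonincreasing, every search needs $\Omega(\sigma)$ iterations per bit on suitable quadratics (Theorem 5.2). Complete polling needs $O(\sigma)$ (Theorem 4.2).
2. If $\Delta_k$ is doubled after every success, the whole sequence of iterates converges locally at a cost of $O((1+\log\sigma)^{n-1})$ iterations per bit. This holds with simple decrease and any polling order (Theorem 4.1).
3. The exponent $n-1$ cannot be lowered by any other choice of steps or increases, even with steps as long as $\sigma^{1/(12n^2)}\Delta_k$ (Theorem 5.3).

The lower bounds hold for almost every starting point and do not restrict the information available to the search. Within this class, therefore, a better model of $f$ cannot overcome them. Our constants depend on $n$, $\chi$, and the pattern, and some grow rapidly with $n$. The results concern the dependence on scaling in a fixed dimension.

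**Notation.** We write $[x]_i$ for the $i$th coordinate of $x$, $e_i$ for the $i$th unit vector, and $\mathcal B(x,r)$ for an open ball. Norms are Euclidean and logarithms are to base 2. Intervals such as $[u,v]$ refer to iteration numbers when $u$ and $v$ do. Throughout, $n\ge2$.

## 2. Pattern search.

The example to keep in mind is compass search. It examines the points $x_k\pm\Delta_ke_i$, moves to one with a smaller value of $f$ if there is one, and otherwise halves $\Delta_k$. After a move it either keeps $\Delta_k$ or doubles it.

### 2.1. Prior results.

The lattice structure of the iterates is due to Torczon [9]. The bound on the gradient at unsuccessful iterations, and its use in local analysis, come from [4]. Propositions 3.1 and 3.2 adapt those arguments.

For direct search with a sufficient decrease condition, linear convergence on strongly convex functions was proved by Dodangeh and Vicente [3] and by Konečný and Richtárik [6]. With its best forcing constant, the bound in [6] is $O(n^2\kappa)$ evaluations per bit, which is of order $\sigma^2$ on our problems. That method omits increases in the step length, which the analysis does not need. Other methods keep a separate scale for each direction [1, 8]; they lie outside the class studied here.

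The closest analogue of our upper bound concerns gradient methods. Kelner et al. [5] treat sums of $s$ well-conditioned functions acting on orthogonal subspaces. Their recursive schedule of long and short steps, built from curvature bounds for the summands, depends on the overall condition number through a factor $(\log\kappa)^{s-1}$. Theorem 4.1 shows that the doubling rule produces a similar recursion by itself, from comparisons alone. Theorem 5.3 shows that, for our class of searches, the logarithmic factors are necessary.

Davis, Drusvyatskiy, and Jiang [2] interlace short gradient steps with long Polyak steps to obtain nearly linear convergence under fourth-order growth. The quartic in Section 6 is a variant of their motivating example.

### 2.2. Some formal definitions.

Fix an integer $m\ge1$. By a *search* we mean any infinite sequence $(x_k,\Delta_k)$, with $\Delta_0>0$, that obeys these rules.

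1. We have $x_{k+1}=x_k+\Delta_kc_k$ with $c_k\in\mathbb Z^n$. If $c_k\ne0$, the iteration is *successful*, and we require $f(x_{k+1})<f(x_k)$.
2. If $c_k=0$, the iteration is *unsuccessful*. This is permitted only when $f(x_k\pm m\Delta_ke_i)\ge f(x_k)$ for all $i$ and both signs.
3. After an unsuccessful iteration, $\Delta_{k+1}=\Delta_k/2$. After a successful one, $\Delta_{k+1}=\lambda_k\Delta_k$ with $\lambda_k\in\{1,2,4,\dots\}$.

Compass search has $m=1$. More generally, a pattern search with these updates, basis matrix $B$, and a fixed integral core $[M\ \ {-M}]$ takes this form in the variables $x'=m(BM)^{-1}x$, where $m=|\det M|$.

The first two hypotheses correspond to those of [4]. Each is assumed only where stated.

HYPOTHESIS 0. *There is a constant $C_0\ge m$ such that $\|c_k\|\le C_0$ for all $k$.*

HYPOTHESIS 1. *There is an $N$ such that $\Delta_{k+1}\le\Delta_k$ for all $k\ge N$.*

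The third separates scaling from the rest of the conditioning.

HYPOTHESIS 2. *The function $f$ is twice continuously differentiable on $\mathcal B(x_*,r)$, $\nabla f(x_*)=0$, and on this ball*
$$D^2\preceq\nabla^2f(x)\preceq\chi D^2,\qquad D=\operatorname{diag}(d_1,\dots,d_n),\quad d_1\ge\dots\ge d_n>0 .$$

We set
$$\sigma=d_1/d_n,\qquad a=m\chi\sqrt n,\qquad g(x)=D^{-1}\nabla f(x).$$
The condition number $\kappa$ of $\nabla^2f(x_*)$ lies between $\sigma^2/\chi$ and $\chi\sigma^2$.

A search needs *at most $W$ iterations per bit* if $\limsup_k\|x_k-x_*\|^{1/k}\le2^{-1/W}$. It needs *at least $W$ iterations per bit* if $\liminf_k\|x_k-x_*\|^{1/k}\ge2^{-1/W}$.

## 3. Measuring stationarity one variable at a time.

Hypothesis 2 is in force in this section and the next. Let
$$\mathcal L=\{x\in\mathcal B(x_*,r)\mid f(x)\le f(x_0)\}.$$
We call a search *captured* if $\mathcal L$ is compact and contains every iterate, and all the points $x_k\pm m\Delta_ke_i$ lie in $\mathcal B(x_*,r)$. When $r=\infty$, every search is captured. Otherwise we use the following result, in which any iteration may be relabeled as iteration 0.

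PROPOSITION 3.1. *Suppose Hypothesis 0 holds and $\lambda_k\le2$. There is an $\varepsilon>0$ such that the search is captured whenever $\|x_0-x_*\|<\varepsilon$ and $\Delta_0<\varepsilon$.*

*Proof.* Put $\varepsilon'=\sqrt\chi\,\sigma\varepsilon$, and choose $\varepsilon$ so that $(1+4C_0)\varepsilon'<r$. For $x\in\mathcal L$,
$$d_n^2\|x-x_*\|^2\le2(f(x)-f(x_*))\le\chi d_1^2\varepsilon^2 .$$
Thus $\mathcal L$ lies within $\varepsilon'$ of $x_*$ and is compact.

Suppose $x_k\in\mathcal L$ and $\Delta_k\le4\varepsilon'$. Then $x_{k+1}$ and the points $x_k\pm m\Delta_ke_i$ lie in $\mathcal B(x_*,r)$, so $x_{k+1}\in\mathcal L$. If the iteration is successful, then $\Delta_k\le\|x_{k+1}-x_k\|\le2\varepsilon'$. In either case $\Delta_{k+1}\le4\varepsilon'$, and induction completes the proof. ☐

We now assume that the search is captured. For $x\in\mathcal L$ and $0\le j<n$, let $\pi_j(x)$ minimize $f$ among the points of $\mathcal L$ that share their first $j$ coordinates with $x$. It depends only on those coordinates, and $\pi_0(x)=x_*$.

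PROPOSITION 3.2. *Let $x\in\mathcal L$ satisfy $|[g(x)]_i|\le\eta$ for all $i>j$. If $x'\in\mathcal L$ shares its first $j$ coordinates with $x$ and $f(x')\le f(x)$, then*
$$f(x)-f(\pi_j(x))\le\tfrac12n\eta^2,\qquad\|D(x'-\pi_j(x))\|\le\sqrt n\,\eta. \tag{3.1}$$
*At an unsuccessful iteration $u$,*
$$|[g(x_u)]_i|\le\tfrac12\chi m\,d_i\Delta_u\quad\text{for all } i. \tag{3.2}$$
*Consequently, if $k\ge u$, $1\le j\le n$, and $x_k$ shares its first $j-1$ coordinates with $x_u$, then*
$$\|D(x_k-\pi_{j-1}(x_u))\|\le\tfrac12a\,d_j\Delta_u. \tag{3.3}$$

*Proof.* Use the variables $Dx$ and fix the first $j$ of them. The resulting function has Hessian at least $I$, has gradient of norm at most $\sqrt n\,\eta$ at $x$, and is stationary at $\pi_j(x)$. Hence
$$f(\pi_j(x))\ge f(x)-\tfrac12n\eta^2,\qquad f(x')\ge f(\pi_j(x))+\tfrac12\|D(x'-\pi_j(x))\|^2,$$
which gives (3.1). At an unsuccessful iteration,
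$$0\le f(x_u\pm m\Delta_ue_i)-f(x_u)\le\pm m\Delta_ud_i[g(x_u)]_i+\tfrac12\chi(m\Delta_ud_i)^2,$$
which gives (3.2). Since $d_i\le d_j$ for $i\ge j$, these two estimates give (3.3). ☐

The level sets relevant to the search contain a number of lattice points that grows with $\sigma$. The next result implies that the number of points at which a poll can fail is bounded independently of $\sigma$.

PROPOSITION 3.3. *Let $\Lambda$ be a translate of $\delta\mathbb Z^n$, let $b>0$, and let $1\le j\le n$. Among the points $x\in\Lambda\cap\mathcal L$ with*
$$|[g(x)]_i|\le b\,\delta\max\{d_i,d_j\}\quad\text{for all } i,$$
*the vector of the first $j$ coordinates takes at most $(1+2\sqrt n\,b)^j$ values.*

*Proof.* Let $l\le j$. For $i\ge l$ we have $|[g(x)]_i|\le b\delta d_l$. By (3.1), $[x]_l$ lies within $\sqrt n\,b\delta$ of $[\pi_{l-1}(x)]_l$. Once the first $l-1$ coordinates have been chosen, at most $1+2\sqrt n\,b$ choices remain for the next. ☐

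Finally, for $t=0,1,\dots$, let $\delta_t=2^{-t}\Delta_0$, and let $w_t$ be the first unsuccessful iteration with step length $\delta_t$. This iteration exists. Otherwise $\Delta_k\ge\delta_t$ for all $k$, and the iterates lie in the finite set $\mathcal L\cap(x_0+\delta_t\mathbb Z^n)$. There would then be only finitely many successes, forcing $\Delta_k\to0$. By the definition of $w_t$,
$$\Delta_k\ge\delta_t\quad\text{and}\quad x_k\in x_0+\delta_t\mathbb Z^n\qquad\text{for all }k\le w_t. \tag{3.4}$$

## 4. Local convergence.

If $w_{t+1}-w_t\le W$ for all $t$, then (3.3) with $j=1$ gives
$$\|x_k-x_*\|\le a\sigma\Delta_0\,2^{-(k-w_0)/W}\qquad(k\ge w_0). \tag{4.1}$$
The search then needs at most $W$ iterations per bit. We first bound $W$ for the doubling rule.

THEOREM 4.1. *Suppose Hypothesis 2 holds, the search is captured, and $\lambda_k=2$ at every successful iteration. Then (4.1) holds with*
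$$W=c_{4.1}\prod_{i=1}^{n-1}\Big(1+\log\frac{d_i}{d_{i+1}}\Big)\le c_{4.1}(1+\log\sigma)^{n-1},$$
*where $c_{4.1}$ depends only on $n$, $m$, and $\chi$.*

*Proof.* Call $(u,v]$ an *epoch* if $u$ is unsuccessful and $v$ is the first later unsuccessful iteration with $\Delta_v=\Delta_u/2$. All step lengths in an epoch are at least $\Delta_v$. An epoch contains one more unsuccessful iteration than successful ones, so it suffices to count the former. Each $(w_t,w_{t+1}]$ is an epoch.

Let $U_j$ be the supremum of the number of unsuccessful iterations in an epoch during which the first $j-1$ coordinates are constant. Consider such an epoch and put $\delta=\Delta_v$. Let $H$ be the power of two with $2a<H\le4a$. If step $k$ of the epoch changes coordinate $i$, then (3.3), applied at both ends of the step, gives $d_i\Delta_k\le2ad_j\delta$. Thus
$$\Delta_k<H\delta\,d_j/d_i. \tag{4.2}$$

Call an unsuccessful iteration of the epoch *low* if its step length is at most $H\delta$, and *high* otherwise. All iterates of the epoch lie in $x_u+\delta\mathbb Z^n$. By (3.2) and Proposition 3.3, the low iterations occur at no more than $(1+aH)^n$ points. No pair $(x_k,\Delta_k)$ occurs twice, so the number of low iterations is at most
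$$E=(1+\log H)(1+aH)^n .$$

Each maximal group of high iterations with no low iteration between them is followed by a low one, since $v$ is low. Suppose the first iteration of a group has step length $2^s\delta$. The iterations after it, up to and including the next low iteration, divide into consecutive epochs. These end with step lengths $2^t\delta$ for $t=s-1,s-2,\dots,\log H$. By (4.2) and the doubling rule, $2^s<2Hd_j/d_n$. Each such $t$ therefore satisfies
$$Hd_j/d_i\le2^t<Hd_j/d_{i+1}$$
for some $i$ with $j\le i\le n-1$.

For a given $i$ there are at most $\ell_i=1+\log(d_i/d_{i+1})$ such values of $t$. In the corresponding epochs all step lengths are at least $2^t\delta$, so by (4.2) the first $i$ coordinates are constant. It follows that
$$U_j\le E\Big(1+\sum_{i=j}^{n-1}\ell_i\,U_{i+1}\Big),$$
where the sum is empty for $j=n$. Downward induction gives $U_j\le(nE)^{n-j+1}\prod_{i=j}^{n-1}\ell_i$. We may take $c_{4.1}=2(nE)^n$. ☐

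Without increases, complete polling gives a bound in which each ratio $d_i/d_{i+1}$ appears in place of its logarithm.

THEOREM 4.2. *Suppose Hypothesis 2 holds and the search is captured. Suppose that at every successful iteration $\lambda_k=1$ and $f(x_{k+1})\le f(x_k\pm m\Delta_ke_i)$ for all $i$ and both signs. Then (4.1) holds with $W=c_{4.2}\,\sigma$, where $c_{4.2}$ depends only on $n$, $m$, and $\chi$.*

*Proof.* The iterations strictly between $w_t$ and $w_{t+1}$ are successful, and their iterates are distinct points of one translate of $\delta_{t+1}\mathbb Z^n$. Put $h=m\delta_{t+1}$ and write $f(x_k)-f(x_{k+1})=\omega_kh^2d_n^2$. Complete polling gives
$$\omega_kh^2d_n^2\ge hd_i|[g(x_k)]_i|-\tfrac12\chi h^2d_i^2,$$
and therefore
$$|[g(x_k)]_i|\le2\chi h\max\{d_i,\omega_kd_n\}. \tag{4.3}$$

By Proposition 3.3, at most $E'=(1+4a)^n$ of these iterations have $\omega_k\le1$. By (3.1) and (3.2), $f(x_{w_t})-f(x_*)\le n\chi^2h^2d_1^2/2$. Hence at most $n\chi^2\sigma/2$ of them have $\omega_k>\sigma$.

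Each remaining iteration belongs to a class $\omega/2<\omega_k\le\omega$, where $\omega$ is a power of two with $2\le\omega<2\sigma$. Fix a class, and let $j<n$ be the number of indices with $d_i\ge\omega d_n$. By (4.3) and Proposition 3.3, the first $j$ coordinates take at most $E'$ values in this class; for $j=0$ this is trivial.

Fix one of these values. By (4.3) and (3.1),
$$0\le f(x_k)-f(\pi_j(x_k))\le2n\chi^2\omega^2h^2d_n^2,$$
and $\pi_j(x_k)$ is the same for all the iterates concerned. Their function values differ pairwise by more than $\omega h^2d_n^2/2$. There are thus at most $1+4n\chi^2\omega\le5n\chi^2\omega$ of them. The values of $\omega$ sum to less than $4\sigma$, so $w_{t+1}-w_t\le23n\chi^2E'\sigma$. ☐

## 5. Lower bounds.

In this section
$$f(x)=\tfrac12y^TGy,\qquad y=Dx,\qquad I\preceq G\preceq\chi I. \tag{5.1}$$
Thus $x_*=0$, $g(x)=Gy$, and every search is captured. We write $y_k=Dx_k$. Let $q$ be the least odd integer greater than $2a$, and let $p$ be the least integer with $2^p>aq$.

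### 5.1. The starting point.

Some starting points must be excluded, since a search may land exactly on $x_*$. Call $\xi\in\mathbb R$ *regular* if

- for every integer $s\ge1$, the sequence $(2^{st}\xi)_{t\ge0}$ is equidistributed modulo one; and
- $\operatorname{dist}(2^t\xi,\mathbb Z)\ge t^{-2}$ for all large $t$.

Almost every number is regular. The first property follows from Borel's theorem on normal numbers (see [7]), and the second from the Borel–Cantelli lemma. We call the start *regular* if $[x_0]_1/\Delta_0$ is regular. This condition does not depend on the choices made by the search.

PROPOSITION 5.1. *Suppose the start is regular, $Q>0$, and for all large $t$,*
$$[x_{w_t}]_1\ne[x_{w_{t+p}}]_1\quad\Longrightarrow\quad w_{t+p}-w_t\ge Q .$$
*Then the search needs at least $Q/(2p)$ iterations per bit.*

*Proof.* Let $\xi=[x_0]_1/\Delta_0$. By (3.4),
$$|[x_k]_1|\ge\delta_t\operatorname{dist}(2^t\xi,\mathbb Z)\qquad(k\le w_t). \tag{5.2}$$
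By (3.3), $|[x_{w_{t+p}}]_1|\le a\delta_{t+p}/2<\delta_t/4$. The first coordinates at $w_t$ and $w_{t+p}$ therefore differ whenever $\operatorname{dist}(2^t\xi,\mathbb Z)>1/4$. Asymptotically this holds for half of the multiples $t$ of $p$, so $w_t\ge(1-o(1))\,tQ/(2p)$.

For $w_{t-1}<k\le w_t$, regularity and (5.2) now give
$$\log\|x_k\|\ge-(1+o(1))\,t\ge-(1+o(1))\,2pk/Q. \qquad ☐$$

### 5.2. Searches that stop expanding.

The first lower bound requires only that the first and last variables be coupled and that the first scale be sufficiently larger than the others.

THEOREM 5.2. *Let $f$ be as in (5.1). Suppose that $\beta=(G^{-1})_{n1}/(G^{-1})_{11}$ is nonzero and that $d_1/d_2\ge2^{p+1}a/|\beta|$. From a regular start, every search satisfying Hypotheses 0 and 1 needs at least*
$$\frac{|\beta|}{p\,2^{p+2}C_0}\,\sigma$$
*iterations per bit.*

*Proof.* We have $D\pi_1(x)=[y]_1G^{-1}e_1/(G^{-1})_{11}$. By (3.3), every unsuccessful iteration $u$ satisfies
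$$|[y_u]_n-\beta[y_u]_1|\le\tfrac12ad_2\Delta_u .$$
Let $w_t\ge N$ and $\delta=\delta_{t+p}$. If the first coordinates at $w_t$ and $w_{t+p}$ differ, they differ by at least $\delta$. Then
$$|[y_{w_{t+p}}-y_{w_t}]_n|\ge|\beta|d_1\delta-ad_22^p\delta\ge\tfrac12|\beta|d_1\delta .$$
Each intervening step changes $[y]_n$ by at most $C_0d_n2^p\delta$. Proposition 5.1 applies with $Q=|\beta|\sigma/(2^{p+1}C_0)$. ☐

### 5.3. How much can expansions help?

We now drop Hypothesis 1 and allow the factors $\lambda_k$ to be arbitrarily large.

THEOREM 5.3. *Let $n\ge2$, $m\ge1$, and $\chi>1$. There exist $c_{5.3}>0$ and $\sigma_{5.3}$, depending only on these numbers, such that for every $\sigma\ge\sigma_{5.3}$ there is a quadratic (5.1) with $d_1/d_n=\sigma$ and the following properties.*

*(i) From a regular start, every search satisfying Hypothesis 0 with $C_0\le\sigma^{1/(12n^2)}$ needs at least $c_{5.3}(\log\sigma)^{n-1}$ iterations per bit.*

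*(ii) From a regular start, every search satisfying Hypotheses 0 and 1 needs at least $c_{5.3}\,\sigma/C_0$ iterations per bit.*

In our example the first $n-1$ variables interact only through the last. After variable $j$ has moved, the next poll to fail either comes very late or has a very large step length. As the step length comes back down, variable $j+1$ must follow a new target through many binary digits. Each of its moves starts the same process again.

Let $\bar e=e_1+\dots+e_{n-1}$, and define
$$G=\gamma\big(I-\alpha(\bar e\,e_n^T+e_n\bar e^{\,T})\big),\qquad\gamma=\frac{\chi+1}2,\qquad\alpha=\frac{\chi-1}{(\chi+1)\sqrt{n-1}} .$$
The extreme eigenvalues of $G$ are $1$ and $\chi$, and
$$[g(x)]_i=\gamma([y]_i-\alpha[y]_n)\quad(i<n),\qquad[g(x)]_n=\gamma([y]_n-\alpha\bar e^{\,T}y). \tag{5.3}$$
For $1\le j<n$, put $\alpha_j=\alpha/(1-(n-1-j)\alpha^2)>0$. By (5.3), the point $\hat y=D\pi_j(x)$ satisfies
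$$[\hat y]_n=\alpha_j([y]_1+\dots+[y]_j),\qquad[\hat y]_i=\alpha[\hat y]_n\quad(j<i<n). \tag{5.4}$$

Given an integer $R$, set
$$\frac{d_j}{d_{j+1}}=\frac{2^{R+1}}{q\alpha\alpha_j}\quad(1\le j\le n-2),\qquad\rho=\frac{d_1}{d_{n-1}}. \tag{5.5}$$
Thus $\rho$ is a constant multiple of $2^{(n-2)R}$. Choose the largest $R$ with $4^R\rho^3\le\sigma$, and set $d_1=\sigma$ and $d_n=1$. Then
$$d_{n-1}/d_n\ge4^R\rho^2,\qquad\log\sigma=(3n-4)R+O(1). \tag{5.6}$$

Put $T=R^n$ and $P=\lfloor R/(2p)\rfloor$. In the next two propositions the search satisfies Hypothesis 0 with $C_0\le\sigma^{1/(12n^2)}$, so $C_0=O(2^{R/(4n)})$. We take $\sigma_{5.3}$ so large that $P\ge1$ and
$$4\chi a^2C_0T\le4^R,\qquad 2a(3C_0T)^{n-1}\le2^{R/4},\qquad 4(C_0T+2a)\le\alpha2^R, \tag{5.7}$$
$$4n\,2^{R/4}d_{j+1}\le d_j\quad(j<n),\qquad \tfrac12a+2^{R/4}\le2^{R/2}/(2q). \tag{5.8}$$

The first proposition shows that a short string of successes cannot move the first $n-1$ variables far, whatever step lengths it uses.

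PROPOSITION 5.4. *Let $u<u'$ be consecutive unsuccessful iterations with $u'-u\le T$, and put $\delta=\Delta_u$. Suppose $x_u$ and $x_{u'}$ differ in one of their first $n-1$ coordinates. Then*
$$|[x_{u'}-x_u]_i|\le2^{R/4}\delta\quad(i<n),\qquad\text{and}\qquad\Delta_{u'}\ge2^R\delta .$$

*Proof.* The step length is nondecreasing on $(u,u']$. By (3.3), $\|y_k\|\le ad_1\delta/2$ for all $k\ge u$. Let $k_*<u'$ be the last iteration that changes one of the first $n-1$ coordinates. Then $d_{n-1}\Delta_{k_*}\le ad_1\delta$, so $\Delta_{k_*}\le a\rho\delta$. Hence
$$|[y_k-y_u]_n|\le C_0T\,d_n\,a\rho\delta\qquad(u\le k\le k_*+1).$$

Let $y_k'$ be $y_k$ with its last coordinate replaced by $[y_u]_n$. Then $\|y_k'\|\le ad_1\delta$. For the same range of $k$, (5.6) and (5.7) give
$$\big|\tfrac12y_k^TGy_k-\tfrac12y_k'^TGy_k'\big|\le\chi ad_1\delta\,|[y_k-y_u]_n|\le\chi a^2C_0T\rho^2d_{n-1}d_n\delta^2\le\tfrac14(d_{n-1}\delta)^2 .$$

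Define $z_k\in\mathbb R^{n-1}$ by $[z_k]_i=[y_k]_i-\alpha[y_u]_n$. The quantity $y_k'^TGy_k'-\gamma\|z_k\|^2$ does not depend on $k$. Since $f$ does not increase and $\gamma\ge1$,
$$\|z_{k+1}\|^2\le\|z_k\|^2+(d_{n-1}\delta)^2\qquad(u\le k<u'). \tag{5.9}$$
For $k>k_*$ this holds because $z_{k+1}=z_k$.

Put
$$\zeta_{k,i}=\frac{\|([z_k]_i,\dots,[z_k]_{n-1})\|}{d_i\delta},\qquad Z_i=a(3C_0T)^i .$$
We show by induction on $i=1,\dots,n-1$ that $\zeta_{k,i}\le Z_i$ for $u\le k\le u'$. By (3.2) and (5.3), $\zeta_{u,i}\le a$. There are two kinds of step.

- If step $k$ changes a coordinate $l<i$, the induction hypothesis gives $d_l\Delta_k\le2Z_ld_l\delta$. The step then raises $\zeta_{k,i}$ by at most $C_0\Delta_k/\delta\le2C_0Z_{i-1}$.
- If it changes no such coordinate, then by (5.9) it raises $\zeta_{k,i}^2$ by at most 1. It therefore raises $\zeta_{k,i}$ by at most $1\le2C_0Z_{i-1}$.

Thus $\zeta_{k,i}\le a+2C_0TZ_{i-1}\le Z_i$. It follows from (5.7) that $|[x_{u'}-x_u]_i|\le2Z_i\delta\le2^{R/4}\delta$, which is the first assertion.

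Now let $j<n$ be the first coordinate in which $x_u$ and $x_{u'}$ differ. The difference is a nonzero multiple of $\delta/2$. By the first assertion and (5.8),
$$|\bar e^{\,T}(y_{u'}-y_u)|\ge\tfrac12d_j\delta-n2^{R/4}d_{j+1}\delta\ge\tfrac14d_{n-1}\delta .$$
Meanwhile $|[y_{u'}-y_u]_n|\le C_0Td_n\Delta_{u'}$. Apply (3.2) to the last component of (5.3) at both $u$ and $u'$, and use $\delta\le2\Delta_{u'}$. We obtain
$$\tfrac14\alpha d_{n-1}\delta\le(C_0T+2a)\,d_n\Delta_{u'} .$$
The second assertion follows from (5.6) and (5.7). ☐

Call $[u,v]$ a *descent* if $u<v$ are unsuccessful and $\Delta_k\ge\Delta_v$ throughout $[u,v]$. A descent has *index $j$* if $j$ is the first coordinate that is not the same at all of its unsuccessful iterations.

PROPOSITION 5.5. *A descent $[u,v]$ of index $j$ satisfies $v-u\ge P^{\,n-j}$.*

*Proof.* We use downward induction on $j$. The case $j=n$ is immediate, so let $j<n$.

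Replace $u$ by the last unsuccessful iteration of the descent at which coordinate $j$ differs from $[x_v]_j$. This can only shorten the descent. Let $u'$ be the next unsuccessful iteration, and put $\delta=\Delta_u$. The points $x_u$ and $x_{u'}$ first differ in coordinate $j$, and all unsuccessful iterates in $[u',v]$ share their first $j$ coordinates.

If $u'-u>T$, we are done, since $T\ge P^{n-j}$. Otherwise Proposition 5.4 applies. We then have $\Delta_{u'}\ge2^R\delta$, whereas $\Delta_v\le\delta$. For $0\le t\le R$, let $v_t$ be the first unsuccessful iteration at or after $u'$ with step length at most $2^t\delta$. Since the step length falls only by halving,
$$\Delta_{v_t}=2^t\delta,\qquad\Delta_k\ge2^t\delta\ \text{ on }[u',v_t],\qquad u'\le v_R<\dots<v_0\le v. \tag{5.10}$$
In particular $v-u\ge R\ge P$, which settles the case $j=n-1$.

Suppose $j\le n-2$. Write $[x_{u'}-x_u]_j=\nu\delta/2$, where $\nu$ is a nonzero integer. By (3.3), $|\nu|\le2a<q$. Let
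$$\tau=[\pi_j(x_u)]_{j+1},\qquad\tau'=[\pi_j(x_{u'})]_{j+1}$$
be the old and new targets for coordinate $j+1$. By (5.4) and (5.5),
$$\tau'-\tau=\nu2^R\delta/q .$$
By (3.3) and Proposition 5.4,
$$|[x_{u'}]_{j+1}-\tau|\le(\tfrac12a+2^{R/4})\,\delta .$$

Let $t$ be an integer with $R/2\le t\le R$. Since $q$ is odd and does not divide $\nu$, the number $\nu2^{R-t}/q$ is at least $1/q$ from every integer. By (5.10), $[x_{v_t}-x_{u'}]_{j+1}$ is a multiple of $2^t\delta$. Using (5.8), we conclude that
$$|[x_{v_t}]_{j+1}-\tau'|\ge\frac{2^t\delta}q-(\tfrac12a+2^{R/4})\,\delta\ge\frac{2^t\delta}{2q}.$$
On the other hand, (3.3) at the unsuccessful iteration $v_{t-p}$ gives
$$|[x_{v_{t-p}}]_{j+1}-\tau'|\le\tfrac12a\,2^{t-p}\delta<\frac{2^t\delta}{2q}.$$
Hence $[v_t,v_{t-p}]$ is a descent of index $j+1$.

Taking $t=R,R-p,\dots,R-(P-1)p$ yields $P$ such descents, which overlap only at their endpoints. Each has length at least $P^{n-j-1}$ by the induction hypothesis. ☐

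*Proof of Theorem 5.3.* If $[x_{w_t}]_1\ne[x_{w_{t+p}}]_1$, then by (3.4) the interval $[w_t,w_{t+p}]$ is a descent of index 1. Propositions 5.1 and 5.5 show that the search needs at least $P^{n-1}/(2p)$ iterations per bit. By (5.6), $P$ is at least a constant multiple of $\log\sigma$, which proves (i).

By (5.4), the example has $\beta=\alpha_1>0$, independently of $\sigma$. Also $d_1/d_2\to\infty$ as $\sigma\to\infty$. After enlarging $\sigma_{5.3}$ if necessary, (ii) follows from Theorem 5.2. ☐

## 6. A degenerate minimizer.

When the Hessian is singular at the solution, the scaling can deteriorate as the search converges. Hypothesis 1 can then change the order of convergence on a single objective. Write $x=(s,z)\in\mathbb R^2$, take $m=1$, and let
$$f(s,z)=z^2+(z-s^2)^2 .$$
The origin is the only minimizer. The level sets are compact, so the iterations $w_t$ exist and (3.4) holds.

THEOREM 6.1. *For this objective, the following hold.*

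*(i) If $z_0/\Delta_0$ is regular, every search satisfying Hypotheses 0 and 1 has $f(x_k)\ge k^{-4-o(1)}$.*

*(ii) From any start, every search that doubles $\Delta_k$ after each success has $f(x_k)\le2^{-c\sqrt k}$ for some $c>0$ and all large $k$.*

*Proof.* Put $z_+=\max\{z,0\}$. As a function of $z$, $f$ is a quadratic with minimizer $s^2/2$. As a function of $s$, its local minimizers are $\pm\sqrt{z_+}$. An unsuccessful iterate with step length $\Delta$ therefore satisfies
$$|z-s^2/2|\le\Delta/2,\qquad\big||s|-\sqrt{z_+}\big|\le\Delta. \tag{6.1}$$
The second inequality gives $s^2\le\frac32z_++3\Delta^2$. For $\Delta\le1$, the first then yields
$$-\Delta/2\le z\le8\Delta,\qquad s^2\le15\Delta. \tag{6.2}$$

(i) Let $t$ be large, and suppose the fractional part of $z_0/\delta_t$ lies strictly between $1/4$ and $1/2$. By (3.4) and (6.2), $z_{w_t}\ge\delta_t/4$. By (6.1), $|s_{w_t}|\ge\sqrt{\delta_t}/2-\delta_t$. However, (6.2) gives $|s_{w_{t+8}}|\le\sqrt{\delta_t}/4$. Hypotheses 0 and 1 imply
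$$w_{t+8}-w_t\ge\frac{\sqrt{\delta_t}/4-\delta_t}{C_0\delta_t}.$$
Such values of $t$ have density $1/4$, so the gaps between them are $o(t)$. Hence $\log w_t\ge t/2-o(t)$. For $w_{t-1}<k\le w_t$ with $t$ large, regularity and (3.4) give
$$f(x_k)\ge z_k^2\ge\delta_t^2t^{-4}\ge k^{-4-o(1)}.$$

(ii) We follow the proof of Theorem 4.1. Consider the epoch $(w_{t-1},w_t]$ for large $t$, and put $\delta=\delta_t$. By (6.2), $f=O(\delta^2)$ throughout it. Thus $z=O(\delta)$, $s=O(\sqrt\delta)$, and all step lengths are $O(\sqrt\delta)$. Choose a power of two $H\ge2$, independent of $t$, such that no step with $\Delta_k\ge H\delta$ can change $z$.

The variable $z$ takes $O(1)$ values. For each of them, (6.1) leaves $O(1)$ values of $s$ at the low iterations. There are therefore $O(1)$ low iterations. Apart from the first iteration of each group, the high iterations are covered by $O(t)$ smaller epochs in which $z$ is constant.

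Suppose one of these follows an unsuccessful iteration with step length $\Delta$. Put $e=\big||s|-\sqrt{z_+}\big|$, so that initially $e\le\Delta$. We claim that $e\le3\Delta$ throughout the smaller epoch. For $z\le0$ this is clear, since $f$ increases with $|s|$. For $z>0$, the quantity $|s^2-z|$ does not increase, so
$$e\max\{e,\sqrt z\}\le|s^2-z|\le\Delta(2\sqrt z+\Delta).$$
If $e\ge\Delta$, the right side is at most $3\Delta\max\{e,\sqrt z\}$, which proves the claim.

The smaller epoch moves on a lattice of spacing $\Delta/2$. It thus visits at most 26 points and has bounded length. We conclude that $w_t-w_{t-1}=O(t)$, and so $w_t=O(t^2)$. Since $f(x_k)=O(4^{-t})$ for $k\ge w_t$, the result follows. ☐

## 7. Conclusion.

For searches with bounded patterns, a coordinate core, and dyadic step lengths, we have determined the worst-case local cost of bad scaling in each fixed dimension. Under the hypotheses of [4] the best possible cost is $\Theta(\sqrt\kappa)$ iterations per bit, however many initial increases are permitted. Without Hypothesis 1 it is $\Theta((\log\kappa)^{n-1})$, and compass search with doubling is optimal up to a factor independent of the scaling.

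The lower bounds rely on polling the coordinate directions before every reduction of a single step length. We make no claim about cores that are not aligned with the scaling, or about other contraction factors.

## REFERENCES

[1] C. Audet, S. Le Digabel, and C. Tribes, *Dynamic scaling in the mesh adaptive direct search algorithm for blackbox optimization*, Optimization and Engineering, 17 (2016), pp. 333–358.

[2] D. Davis, D. Drusvyatskiy, and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791, 2024.

[3] M. Dodangeh and L. N. Vicente, *Worst case complexity of direct search under convexity*, Mathematical Programming, 155 (2016), pp. 307–332.

[4] E. D. Dolan, R. M. Lewis, and V. Torczon, *On the local convergence of pattern search*, SIAM Journal on Optimization, 14 (2003), pp. 567–583.

[5] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, *Big-step-little-step: Efficient gradient methods for objectives with multiple scales*, in Proceedings of the 35th Conference on Learning Theory, 2022.

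[6] J. Konečný and P. Richtárik, *Simple complexity analysis of simplified direct search*, arXiv:1410.0390, 2014.

[7] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, New York, 1974.

[8] S. Lucidi and M. Sciandrone, *On the global convergence of derivative-free methods for unconstrained optimization*, SIAM Journal on Optimization, 13 (2002), pp. 97–116.

[9] V. Torczon, *On the convergence of pattern search algorithms*, SIAM Journal on Optimization, 7 (1997), pp. 1–25.
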